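# Nearly Tight Complexity of Guarded Extrapolation as a Function of Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration is often made globally convergent by a guard that discards extrapolated points with a large residual. We determine how much acceleration such a guard allows for gradient steps on a $\mu$-strongly convex function $f$ with $L$-Lipschitz gradient, in unrestricted dimension. We consider all methods that combine, with arbitrary weights and memory, gradients whose norms do not exceed the initial one. Let $\kappa=L/\mu$. If the Hessian is $\eta$-Lipschitz and $K=\eta\|\nabla f(x_0)\|/\mu^2\in[1,\kappa^2]$, the optimal worst-case number of evaluations needed to halve the gradient norm is $\kappa^{1/2+o(1)}K^{1/12}$. If the gradient step is a symmetric linear contraction plus an $\alpha$-Lipschitz term, with $\alpha\in[1/\kappa,1]$, it is $\kappa^{2/3+o(1)}\alpha^{1/6}$. We also determine the dependence on the tolerance of the guard. The lower bounds apply to existing residual-guarded Anderson schemes. The upper bounds come from a new extrapolation method, which needs the problem parameters.

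**Key words.** Anderson acceleration, safeguards, extrapolation methods, lower complexity bounds, proximal paths

**AMS subject classifications.** 65B05, 65K05, 90C25, 90C60

## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/\mu\ge2$. Its minimizer is the fixed point of the contraction

$$F(x)=x-\tfrac1L\nabla f(x).$$

Iterating $F$ halves the residual $\|x-F(x)\|$ in $O(\kappa)$ steps. Anderson acceleration [2] forms affine combinations of past iterates, and needs only $O(\sqrt\kappa)$ steps when $f$ is quadratic. On other functions it can diverge. A common remedy is a *guard*, which evaluates the residual at the extrapolated point and discards the point if that residual is too large.

Barré, Taylor and d'Aspremont [3] gave a priori, dimension-free bounds for a guarded scheme with constrained weights. Their bounds improve on plain iteration when the nonlinearity of $F$ is small enough. They asked whether better bounds follow from an analysis that does not treat the nonlinearity as a perturbation. We address the underlying quantitative question for the whole class of guarded methods: *for a given amount of nonlinearity, how much acceleration is possible?*

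### 1.1. Preliminaries

**Notations.** The norm is Euclidean. We write

$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

The point $u=\operatorname{prox}_{\tau f}(x)$ is the solution of $u+\tau\nabla f(u)=x$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_k,C_k$ may depend on an integer $k$. We assume $\nabla f(x_0)\ne0$.

We use the two measures of nonlinearity of [3], specialized to gradient steps.

**Assumption 1.1.** *There is a symmetric matrix $H$ with $\mu I\preceq H\preceq LI$ such that $x\mapsto\nabla f(x)-Hx$ is $\alpha L$-Lipschitz.*

**Assumption 1.2.** *The function $f$ has an $\eta$-Lipschitz Hessian. We set $K=\eta\|\nabla f(x_0)\|/\mu^2$.*

The number $K$ is the one in the Newton–Kantorovich condition $K\le1/2$.

**Definition 1.3.** *Let $B\ge1$. A sequence $(x_t)$ is $B$-guarded if, for all $t$,*

$$x_t\in x_0+\operatorname{span}\{\nabla f(x_i):i<t\},\qquad\|\nabla f(x_t)\|\le B\|\nabla f(x_0)\|.\tag{1.1}$$

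*A $B$-guarded method evaluates gradients at trial points and retains or discards each of them. The retained points must form a $B$-guarded sequence.*

The first condition says that $x_t$ is an affine combination of earlier retained points and their images under $F$. Our lower bounds count only retained points, and allow the weights to be chosen with full knowledge of $f$. Our upper bounds count all gradient evaluations.

*Remark 1.4.* The guarded scheme of [3, Section 4.2] is $1$-guarded for every depth and every bound on the weights. So are the nonmonotone schemes of [4, 16], applied to $F$. Methods that test objective values [10], or that keep candidates without first testing their residuals [22], need not be guarded in this sense. For them, our lower bound shows how far the gradient norm must rise if they are to be fast.

Both assumptions enter through one parameter $\nu\in[1,\kappa]$:

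$$\nu=\begin{cases}\min\{\kappa,\max\{1,\alpha\kappa\}\}&\text{under Assumption 1.1},\\ \min\{\kappa,\max\{1,\sqrt{BK}\}\}&\text{under Assumption 1.2},\end{cases}\qquad \mathcal N=\sqrt\kappa\,\Big(1+\frac{\nu^{1/6}}{B^{2/3}}\Big).\tag{1.2}$$

### 1.2. Related work

Toth and Kelley [19] proved local convergence of Anderson acceleration when the weights stay bounded. Regularizing [18] or constraining [3] the weights gives accelerated local rates. Recent work obtains asymptotic factors below the contraction factor, under conditions on the Jacobian at the fixed point [9, 17].

Far from the solution, the guarantees in [3, 4, 16] are no better than those of plain iteration. In our notation, the conditions for a gain in [3, Proposition 4.1] require $K=O(\kappa)$. Their bound comes close to the Chebyshev factor only when $K/\kappa^2$ is exponentially small in the depth.

Jia, Shehu and Yao [7] study safeguards for general monotone inclusions, where they find a cost of a factor two in evaluations. Transient growth of the distance to the minimizer under acceleration is analyzed in [12], and limits on anytime gradient norm bounds in [20]. None of these works gives a lower bound for guarded methods in terms of $\alpha$ or $\eta$.

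Our proofs use several known devices. Tridiagonal quadratics that release one coordinate per step are classical [15]. Our outer loop averages quadratic lower models as in [6, 15], searches along an aggregated gradient as in [21], and works with proximal points as in [13]. The inner loop is a secant predictor–corrector method [1], whose corrector is a Jacobian-free Newton step [8]. The regularization scale $\sqrt{\eta\|\nabla f\|}$ appears in [11], and an exponent $2/3$ also arises for ball oracles [5].

### 1.3. Contributions

We show that $\mathcal N$ is, up to a factor $\kappa^{o(1)}$, the dimension-free complexity of halving the gradient norm with a $B$-guarded method.

(i) Under either assumption, there is a function on which every $B$-guarded sequence needs at least $c\mathcal N$ steps (Theorem 2.3).

(ii) Under either assumption, and for every $\gamma>0$, a $B$-guarded method that knows the parameters needs $O(\kappa^\gamma\mathcal N)$ evaluations from any starting point (Theorem 4.4). Its main ingredient is a recursive procedure that follows proximal paths without retaining a large gradient, even over distances on which the Hessian changes substantially.

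(iii) For $B=1$, the complexity is therefore $\kappa^{1/2+o(1)}K^{1/12}$ when $1\le K\le\kappa^2$, and $\kappa^{2/3+o(1)}\alpha^{1/6}$ when $1/\kappa\le\alpha\le1$. In particular, the guard preserves the exponent $1/2$ only within a factor $\kappa^{o(1)}$ of the Newton–Kantorovich condition (Corollary 4.5).

## 2. Lower Bounds for Guarded Extrapolation

We first treat quadratics, and then use one of them as a building block in the nonlinear case.

### 2.1. Guarded Extrapolation on Linear Problems

On a quadratic the guard is free. The minimal residual iterates have decreasing gradient norms and reach relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ steps, which is the optimal order [14]. We need a particular form of the lower bound.

For $n\ge1$, define a symmetric matrix $A$ and a unit vector $v$ in $\mathbb R^{2n}$ by

$$\langle Az,z\rangle=4n^2\sum_{j=1}^{2n-1}(z_j-z_{j+1})^2,\qquad v=\frac1{\sqrt n}(\underbrace{1,\dots,1}_{n},0,\dots,0).$$

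The matrix $A$ is tridiagonal and $0\preceq A\preceq16n^2I$. Its kernel contains the unit vector $v_0=(2n)^{-1/2}(1,\dots,1)$, and $\langle v,v_0\rangle=1/\sqrt2$.

**Lemma 2.1.** *Let $0<\mu\le1/8$, $\phi\ge0$ and $r=(A+\mu I)z-\phi v$.*

*(i) We have $\phi\le2\mu\langle v,z\rangle+2\|r\|$.*

*(ii) If $z_{2n}=0$, then $\phi\le1.95\|r\|$ and $\|z\|\le3\|r\|$.*

*Proof.* Let $M=(A+\mu I)^{-1}$. Then $\|M\|\le1/\mu$ and $\langle v,Mv\rangle\ge\langle v,v_0\rangle^2/\mu=1/(2\mu)$. Since $z=M(r+\phi v)$, we get $\mu\langle v,z\rangle\ge\phi/2-\|r\|$, which is (i).

If $z_{2n}=0$, Cauchy–Schwarz gives $z_i^2\le2n\sum_j(z_j-z_{j+1})^2$ for every $i$. Hence

$$\|z\|^2\le\langle Az,z\rangle\le\langle r+\phi v,z\rangle,$$

so $\|z\|\le\|r\|+\phi$. Taking the inner product of $r$ with $v_0$ gives

$$\phi/\sqrt2\le\|r\|+\mu\|z\|\le\tfrac98\|r\|+\tfrac18\phi .$$

Both bounds in (ii) follow. ∎

**Corollary 2.2.** *There is a quadratic with condition number at most $\kappa$ on which every guarded sequence from $x_0=0$ satisfies $\|\nabla f(x_t)\|>\frac12\|\nabla f(x_0)\|$ for $t\le c\sqrt\kappa$.*

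*Proof.* Let $n=\lfloor\sqrt{(\kappa-1)/128}\rfloor$. If $n=0$, the claim concerns only $t=0$, provided $c$ is small. Otherwise take

$$f(z)=\tfrac12\langle(A+\tfrac18I)z,z\rangle-\langle v,z\rangle .$$

The point $x_t$ is supported on the first $n+t-1$ coordinates. For $t\le n$, apply Lemma 2.1(ii) with $\phi=1$. ∎

### 2.2. Guarded Extrapolation on Nonlinear Problems

We now place soft obstacles along a descent direction, and attach each one to a copy of the quadratic above. A guarded method must spend $n$ steps at one obstacle before it can reach the next.

**Theorem 2.3.** *Let $\kappa\ge2$, $B\ge1$ and $\nu\in[1,\kappa]$. There is a function $f$ with $L/\mu=\kappa$ that satisfies both Assumptions 1.1 and 1.2, with $\alpha\kappa\le\nu$ and $BK\le\nu^2$, such that every $B$-guarded sequence from $x_0=0$ obeys*

$$\|\nabla f(x_t)\|>\tfrac12\|\nabla f(x_0)\|\qquad\text{for all }t\le c\mathcal N.$$

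*When $\nu=1$, the function is quadratic.*

*Proof.* If $\nu\le6528B^4$, then $\mathcal N\le C\sqrt\kappa$ and Corollary 2.2 applies. Otherwise set

$$\mu=\frac{17}\nu,\quad L=\kappa\mu,\quad\beta=\frac1B,\quad n=\Big\lfloor\sqrt{\kappa/\nu}\Big\rfloor,\quad J=\Big\lfloor\Big(\frac\beta{384\mu}\Big)^{2/3}\Big\rfloor,\quad\theta=\frac1{4\sqrt J},\quad S=\frac{12}\theta .$$

Then $n,J\ge1$, $\mu\le1/8$, $\mu JS\le\beta/8$ and $Jn\ge c\mathcal N$.

Let $\psi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi''(y)=\frac14\min\{y,1\}$ for $y\ge0$. Note that $\psi'(y)\ge\frac14(y-\frac12)$. For $x=(s,z^0,\dots,z^{J-1})\in\mathbb R\times(\mathbb R^{2n})^J$, define

$$f(x)=-\beta s+\frac\mu2\|x\|^2+\sum_{i=0}^{J-1}\Big[\tfrac12\langle Az^i,z^i\rangle+\psi\big(\theta(s-iS)-\langle v,z^i\rangle\big)\Big].$$

With $\phi_i=\psi'(\theta(s-iS)-\langle v,z^i\rangle)\ge0$, the gradient has components

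$$\partial_sf=-\beta+\mu s+\theta\sum_i\phi_i,\qquad r^i=(A+\mu I)z^i-\phi_iv .$$

In particular $\|\nabla f(0)\|=\beta$, so the guard reads $\|\nabla f(x_t)\|\le1$.

*Regularity.* Let $N_i$ be the gradient of the $i$-th argument of $\psi$. The Gram matrix of the $N_i$ is $I+\theta^2\mathbf 1\mathbf 1^T$, whose norm is $17/16$. Hence

$$\Big\|\sum_i\lambda_iN_iN_i^T\Big\|\le\tfrac{17}{16}\max_i|\lambda_i|$$

for all real $\lambda_i$. The sum of the $\psi$ terms is therefore convex, and its Hessian is $1$-Lipschitz and has norm at most $1/2$. Since $16n^2+1\le L$, the function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Both assumptions hold with $\alpha L=\eta=1$. This gives $\alpha\kappa=1/\mu\le\nu$ and $BK=1/\mu^2\le\nu^2$.

*Each obstacle costs $n$ steps.* For $0\le i\le J$, let $t_i$ be the first index at which $s>iS$, with $t_i=\infty$ if there is none. Fix $i<J$ with $t_i<\infty$. If $z^i=0$ and $s\le iS$, then $r^i=0$. By induction, $z^i=0$ for $t\le t_i$. At time $t_i+j$, the block $z^i$ is supported on its first $n+j-1$ coordinates.

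For $t\le t_i+n$, Lemma 2.1(ii) and the guard thus give $\phi_i\le2$ and $\|z^i\|\le3$. It follows that

$$\theta(s-iS)\le8.5+3<\theta S .$$

Hence $t_{i+1}>t_i+n$. Consequently $s\le JS$, and so $\mu s\le\beta/8$, for all $t\le Jn$.

*The gradient stays large.* Suppose that $\mu s\le\beta/8$ and $\|\nabla f(x)\|\le\beta/2$. The first component gives $\theta\sum_i\phi_i\ge3\beta/8$. If $\phi_i>0$, then $\langle v,z^i\rangle\le\theta s$, and Lemma 2.1(i) gives $\phi_i\le\theta\beta/4+2\|r^i\|$. This bound also holds when $\phi_i=0$. By Cauchy–Schwarz,

$$\theta\sum_i\phi_i\le\frac{J\theta^2\beta}4+2\theta\sqrt J\,\frac\beta2=\frac\beta{64}+\frac\beta4<\frac{3\beta}8,$$

a contradiction. ∎

The quantities $\kappa$, $\alpha$ and $K$ are invariant under rescaling of $x$ and $f$. The values of $\mu$ and $\|\nabla f(x_0)\|$ can therefore be prescribed.

## 3. Following Proximal Paths under a Guard

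The lower bound is the product of about $(\nu/B)^{2/3}$ obstacles and $\sqrt{\kappa/\nu}$ steps per obstacle. This section matches the second factor, and Section 4 matches the first.

We work in rescaled units, which are fixed in Section 4.3. Here $f$ is convex, its gradient is $\ell$-Lipschitz with $1\le\ell\le\kappa$, and the following condition holds.

**(Q)** *For every $u$ there is a symmetric matrix $H_u$ such that $x\mapsto\nabla f(x)-H_ux$ is $\frac18$-Lipschitz on the ball of radius $9$ around $u$.*

All points below are formed by linear operations on retained points and gradients. The span condition in (1.1) thus holds throughout, and only gradient norms need checking.

### 3.1. A Local Corrector

We first recall the behavior of Nesterov's constant-momentum method [15, Section 2.2.1]. Consider a function with strong convexity modulus $\mu'$, condition number $\kappa'$ and initial gradient norm $G$. The objective gap at the $t$-th main iterate is at most $(1-\kappa'^{-1/2})^tG^2/\mu'$. Each evaluation point extrapolates two consecutive main iterates with a momentum coefficient in $[0,1]$. Strong convexity and smoothness then give the following.

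**(N)** *All evaluation points lie within $6G/\mu'$ of the start and have gradient norm at most $5\kappa'G$. A gradient norm of at most $\varepsilon G$ is reached in $C\sqrt{\kappa'}\log(2\kappa'/\varepsilon)$ evaluations.*

To avoid the growth by $5\kappa'$, we solve a small fraction of the problem and then extrapolate.

**Lemma 3.1.** *Let $\tau\in[1/\ell,1]$ and $\zeta\in(0,1)$. Suppose that*

$$\rho=\|\nabla f(z)+(z-x)/\tau\|\le4 .$$

*Starting from $z$, one can compute $\operatorname{prox}_{\tau f}(x)$ to within distance $\zeta$ in $C\sqrt{\ell\tau}\log(2\ell)\log(8/\zeta)$ evaluations. All evaluated gradients lie within $2\rho$ of $\nabla f(z)$.*

*Proof.* Let $\Psi=f+\frac1{2\tau}\|\cdot-x\|^2$, $q=\nabla\Psi(z)$ and $\lambda=1/(6\ell\tau)$. Apply (N), from $y=0$, to

$$y\mapsto\Psi(z+y)-(1-\lambda)\langle q,y\rangle .$$

This function has modulus $1/\tau$, condition number at most $2\ell\tau$ and initial gradient $\lambda q$. All evaluations take place within $6\lambda\tau\rho=\rho/\ell$ of $z$, where $\nabla f$ differs from $\nabla f(z)$ by at most $\rho$. We obtain $y$ with

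$$\|\nabla\Psi(z+y)-(1-\lambda)q\|\le\lambda\rho/8,\qquad\|y\|\le\tau\|\nabla\Psi(z+y)-q\|\le\tfrac98\lambda\tau\rho .$$

Set $z^+=z+y/\lambda$. By (Q),

$$\Big\|\nabla\Psi(z^+)-q-\frac{\nabla\Psi(z+y)-q}\lambda\Big\|\le\frac{\|y\|}{4\lambda}\le\frac9{32}\rho .$$

Hence $\|\nabla\Psi(z^+)\|\le\rho/2$. Repeat until $\|\nabla\Psi\|\le\zeta$, which gives distance at most $\zeta$ to the minimizer of $\Psi$.

For each later base point $z'$, monotonicity of $\nabla f$ gives

$$\|\nabla f(z')-\nabla f(z)\|\le\|\nabla\Psi(z')-q\|\le3\rho/2 .$$

The evaluations around $z'$ add at most $\rho/2$. ∎

We always use Lemma 3.1 with an accuracy $\zeta$ that is inverse polynomial in $\kappa$. The proofs below are written for exact proximal points, with a margin in every test. Appendix A checks that the errors fit in these margins.

### 3.2. A Secant Predictor

Fix $\tau\in(0,1]$ and a line $x(t)=x+tw$. Its *proximal path* is $u(t)=\operatorname{prox}_{\tau f}(x(t))$. With $g(t)=\nabla f(u(t))$, we have $u(t)+\tau g(t)=x(t)$. For $t\le t'$, define

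$$E(t,t')=(t'-t)\langle g(t')-g(t),w\rangle .$$

**Lemma 3.2.** *The following properties hold.*

*(i) Each of $D(u(t'),u(t))$, $D(u(t),u(t'))$ and $\tau\|g(t')-g(t)\|^2$ is at most $E(t,t')$. Moreover $E(t,t')\le(t'-t)^2\|w\|^2/\tau$.*

*(ii) For nonoverlapping intervals $[t_i,t_i']\subset[t,t']$, we have $\sum_i\sqrt{E(t_i,t_i')}\le\sqrt{E(t,t')}$.*

*(iii) $E(0,1)\le D(u(0)+2w,u(0))$.*

*Proof.* We have the identity

$$E(t,t')=D(u(t'),u(t))+D(u(t),u(t'))+\tau\|g(t')-g(t)\|^2 .$$

Together with Cauchy–Schwarz, it gives (i). It also shows that $\langle g(t),w\rangle$ is nondecreasing, and (ii) follows by Cauchy–Schwarz.

For (iii), let $f_\tau(y)=\min_z\{f(z)+\|z-y\|^2/(2\tau)\}$, so that $\nabla f_\tau(x(t))=g(t)$. The function

$$\chi(t)=f_\tau(x(t))-f_\tau(x(0))-t\langle g(0),w\rangle$$

is convex and nonnegative, so $E(0,1)=\chi'(1)\le\chi(2)$. Taking $z=u(0)+2w$ in the definition of $f_\tau(x(2))$ gives $\chi(2)\le D(u(0)+2w,u(0))$. ∎

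The next lemma is the key estimate. It puts no bound on the length of the secant, which may extend far beyond the balls in (Q). Convexity controls the long displacement, and (Q) is applied only to the short deviation of the path from a chord.

**Lemma 3.3.** *Let $0<b\le2a$ and $\omega\le\tau$. Suppose that $E(t-a,t)\le\omega$ and $E(t,t+4b)\le\omega$. Then $w'=\frac ba(u(t)-u(t-a))$ satisfies*

$$D(u(t)+2w',u(t))\le47\omega .$$

*Proof.* Write $u_-,u,u_+$ for the path at $t-a$, $t$, $t+4b$, and $g_-,g,g_+$ for the gradients there. Let $q=4b/a\le8$. Since $x(\cdot)$ is affine,

$$y:=\frac{qu_-+u_+}{1+q}-u=-\tau\Big(\frac{qg_-+g_+}{1+q}-g\Big).$$

By Lemma 3.2(i), the second expression gives $\|y\|^2\le\tau\omega\le\omega\le1$. By convexity, the first gives $D(u+y,u)\le\omega$.

Condition (Q) implies $|D(u+y',u)-\frac12\langle H_uy',y'\rangle|\le\|y'\|^2/16$ for $\|y'\|\le9$. Applying this to $y$ and to $-(1+q)y$ gives

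$$D(u-(1+q)y,u)\le(1+q)^2\big(D(u+y,u)+\tfrac18\|y\|^2\big)\le92\omega .$$

Finally, $4w'=q(u-u_-)=u_+-u-(1+q)y$. Thus $u+2w'$ is the midpoint of $u_+$ and $u-(1+q)y$, and convexity gives the bound $(\omega+92\omega)/2$. ∎

### 3.3. The Recursive Procedure

A small Bregman divergence at the predicted point does not make its gradient small, because $\ell$ may be large. We therefore reach the prediction along another proximal path, with a smaller parameter. Fix $k\ge1$ and set

$$R=\ell^{1/k},\qquad\tau_j=R^j/\ell\quad(0\le j\le k).$$

> **Algorithm 3.1** $\mathrm{Follow}_j(u,w)$
>
> **Input:** a retained point $u$ and a displacement $w$.
>
> **If $j=0$:** evaluate $\nabla f(u+w)$. If $\|\nabla f(u+w)-\nabla f(u)\|\le2$, return $(1,u+w)$. Otherwise discard $u+w$ and return $(0,u)$.
>
> **If $j\ge1$:** let $\tau=\tau_j$, $\omega=\tau_{j-1}/100$ and $x(t)=u+\tau\nabla f(u)+tw$, so that $u(0)=u$.
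>
> 1. Let $a_0$ be the largest of $1,\frac12,\frac14,\dots$ with $32a_0^2\|w\|^2\le\tau\omega$. Compute $u(-a_0)$ from $u$ by Lemma 3.1. Set $t=0$ and $a=b=a_0$.
> 2. *(Trial.)* Set $b'=\min\{b,1-t\}$, $w'=\frac{b'}a(u(t)-u(t-a))$ and $(t',z)=\mathrm{Follow}_{j-1}(u(t),w')$. If $t'=1$, compute $u(t+b')$ from $z$ by Lemma 3.1.
> 3. The trial succeeds if $t'=1$ and $E(t,t+b')\le\frac34\omega$. If it fails, halve $b$ and go to 2.
> 4. Set $(t,a,b)\leftarrow(t+b',b',2b)$. If $t=1$ or $E(0,t)\ge\frac32\tau$, return $(t,u(t))$. Otherwise go to 2.

Points are discarded only at level $0$.

**Proposition 3.4.** *Let $\|w\|\le C_k\kappa$. Then $\mathrm{Follow}_j(u,w)$ terminates, and its output $(t,z)$ has the following properties.*

*(i) $\|\nabla f(z)-\nabla f(u)\|\le2$, and all retained gradients lie within $2j+8$ of $\nabla f(u)$.*

*(ii) If $j\ge1$ and $t<1$, then $E(0,t)\ge\tau_j$.*

*(iii) If $D(u+2w,u)<\tau_j$, then $t=1$.*

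*(iv) The number of evaluations is at most $C_kR^{(j+1)/2}\log^{j+2}\kappa$.*

*Proof.* For $j=0$, only (iii) needs an argument. It follows from

$$\|\nabla f(u+w)-\nabla f(u)\|^2\le2\ell D(u+w,u)\le\ell D(u+2w,u)<1 .$$

Let $j\ge1$ and assume the result at level $j-1$. At every trial,

$$b\le\min\{1,2a\},\qquad E(t-a,t)\le\omega,\qquad E(0,t)\le2\tau .\tag{3.1}$$

Also $\|w'\|\le\|w\|$, since proximal maps are nonexpansive.

*The corrector applies.* In step 1, $\rho=a_0\|w\|/\tau\le1$. In step 2, if $t'=1$, then

$$z+\tau'\nabla f(z)=u(t)+\tau'g(t)+w',$$

where $\tau'=\tau_{j-1}$ for $j\ge2$ and $\tau'=0$ for $j=1$. Therefore

$$z+\tau\nabla f(z)-x(t+b')=(\tau-\tau')(\nabla f(z)-g(t))-\tfrac{b'}a\tau\big(g(t)-g(t-a)\big).$$

By induction and (3.1), $\rho\le2+2\sqrt{\omega/\tau}\le2.2$.

*Properties (i)–(iii).* At every trial, $\|g(t)-g(0)\|\le\sqrt2$. The last successful step adds at most $0.1$. Retained gradients lie within $2j+6$ of $g(t)$ during the recursive call, and within $7$ of $g(t)$ during the correction. This proves (i). Property (ii) is the stopping rule. Property (iii) follows from (ii) and Lemma 3.2(ii)–(iii).

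*Number of trials.* Suppose that $E(t,t+4b)\le\omega/2$. Lemma 3.3 gives $D(u(t)+2w',u(t))\le47\omega<\tau_{j-1}$. So $t'=1$ by induction, and the trial succeeds. In particular no trial fails with $b=a_0$, and $b$ takes at most $C_k\log\kappa$ values.

Consider any finite initial part of the run, and let $\bar t$ be the position of its last trial. Fix a value of $b$. Between two failures with this value there is a success of length $b/2$, so these failures occur at positions at least $b/2$ apart. At most eight of them satisfy $t+4b>\bar t$.

The other intervals $[t,t+4b]$ split into eight families of nonoverlapping subintervals of $[0,\bar t]$. Each has $E>\omega/2$. By Lemma 3.2(ii) and (3.1), each family has at most $\sqrt{4\tau/\omega}=20\sqrt R$ members.

There are thus at most $C_k\sqrt R\log\kappa$ failures. Successes double $b$ and failures halve it, so the same bound holds for all trials. The worst-case cost $W_j$ satisfies

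$$W_j\le C_k\sqrt R\,\log\kappa\,\big(W_{j-1}+R^{j/2}\log^2\kappa\big),\qquad W_0=1,$$

which gives (iv). ∎

## 4. Convergence of Guarded Extrapolation on Gradient Steps

We keep the units of Section 3, and assume in addition that $f$ is $m$-strongly convex. Set

$$\beta=\|\nabla f(x_0)\|,\qquad T=1+\frac1m,\qquad h=\min\Big\{\Big(\frac T{\beta^2}\Big)^{1/3},\sqrt{\frac T3}\Big\}.$$

We assume that $h\ge4$ and that $T,\beta,1/\beta\le C_k\kappa$. Section 4.3 verifies these conditions.

### 4.1. Lower Models and a Potential

A *state* is a triple $(u,p,e)$ such that

$$f(y)\ge Q(y):=f(u)-e+\langle p,y-u\rangle+\tfrac m2\|y-u\|^2\qquad\text{for all }y.\tag{4.1}$$

Necessarily $e\ge0$. The potential of a state is $V=e+h^2\|p\|^2$. Minimizing both sides of (4.1) gives $f(u)-\min f\le e+\|p\|^2/(2m)\le TV$, and hence

$$\|\nabla f(u)\|^2\le2\ell TV.\tag{4.2}$$

Given any point $u^+$ with gradient $g$, define

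$$\tilde p=p+m(u^+-u),\qquad\tilde e=e+\langle g-\tilde p,u^+-u\rangle,$$

$$p^+=(1-\theta)\tilde p+\theta g,\qquad e^+=(1-\theta)\tilde e,\tag{4.3}$$

where $\theta\in[1/T,1]$ minimizes $V^+=e^++h^2\|p^+\|^2$.

**Lemma 4.1.** *We have $\tilde e\ge0$, and $(u^+,p^+,e^+)$ is a state.*

*Proof.* The function $f-Q$ is convex and nonnegative. It equals $e$ at $u$ and has gradient $g-\tilde p$ at $u^+$. Hence $0\le(f-Q)(u^+)\le\tilde e$, so $(u^+,\tilde p,\tilde e)$ is a state. So is $(u^+,g,0)$, and (4.3) is a convex combination of the two. ∎

We choose $u^+$ on the proximal path

$$u(b)=\operatorname{prox}_f\big(u+(1-b)p\big),\qquad0\le b\le h .$$

Along this path, write

$$g(b)=\nabla f(u(b)),\qquad r(b)=g(b)-(1-b/T)p,\qquad s(b)=-\langle r(b),p\rangle .$$

**Lemma 4.2.** *Apply (4.3) with $u^+=u(b)$, and let $r=r(b)$ and $s=s(b)$. Then $\|g(b)-p^+\|\le\|r\|$ and*

$$V-V^+\ge\max\big\{\tfrac12\|r\|^2,\ -bs,\ \tfrac12hs\big\}.$$

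*If $b=h$, then also $V^+\le(1-h/T)V$.*

*Proof.* Let $a=1-b/T$, so that $11/12\le a\le1$. From $u^+-u=(1-b)p-g(b)$ we obtain

$$u^+-u=-\frac b{1+m}p-r,\qquad\tilde p=ap-mr,\qquad\tilde e=e+bs-(1+m)\|r\|^2 .$$

As $\theta$ ranges over $[1/T,1]$, the number $\vartheta=(1+m)\theta-m$ ranges over $[0,1]$. We have $p^+=ap+\vartheta r$, which gives the first claim. Since $1-\theta\le1-\vartheta$ and $\tilde e\ge0$, every $\vartheta\in[0,1]$ gives

$$V^+\le(1-\vartheta)\big(e+bs-\|r\|^2\big)+h^2\big(a^2\|p\|^2-2a\vartheta s+\vartheta^2\|r\|^2\big).$$

Taking $\vartheta=0$ gives $V-V^+\ge-bs$. If $s\ge0$, take $\vartheta=1/h$ and bound $1-\vartheta$ by $1$. This gives $V-V^+\ge(2a-1)hs\ge hs/2$.

Finally take $\vartheta=b/(b+2ah^2)$, which cancels the terms in $s$. Since $h\vartheta\le6/11$ and $h\ge4$, we have $1-\vartheta-h^2\vartheta^2\ge1/2$. Thus

$$V^+\le(1-\vartheta)e+a^2h^2\|p\|^2-\tfrac12\|r\|^2 .$$

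For $b=h$, we have $\vartheta\ge1/(3h)\ge h/T$ and $a^2\le1-h/T$. ∎

### 4.2. The Guarded Method

A full step contracts the potential, and a large deviation $r$ reduces it by a fixed amount. The method follows the path until it obtains one of these two kinds of decrease.

> **Algorithm 4.1** Guarded Path Extrapolation
>
> **Input:** $x_0$, the parameters above, and the number of levels $k$.
>
> Set $(u,p,e)=(x_0,\nabla f(x_0),0)$ and $V_*=\beta^2/(50\kappa^2\ell T)$.
>
> **while** $V>V_*$ **do**
>
> 1. Set $b=0$ and compute $u(0)$ from $u$ by Lemma 3.1.
> 2. Compute (4.3) for $u^+=u(b)$. If $b=h$ or $V^+\le V-1/32$, replace the state by $(u^+,p^+,e^+)$ and start the next iteration.
> 3. Otherwise call $\mathrm{Follow}_k(u(b),-(h-b)p)$. It returns some $t$ and the point $u(b+t(h-b))$. Set $b\leftarrow b+t(h-b)$ and go to 2.
>
> **Output:** $u$.

**Proposition 4.3.** *Algorithm 4.1 returns $u$ with $\|\nabla f(u)\|\le\beta/(5\kappa)$. All retained gradients have norm at most $\beta+2k+12$. The number of evaluations is at most*

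$$C_k\,\frac Th\,\ell^{\frac12+\frac1{2k}}\log^{k+4}\kappa .$$

*Proof.* *Number of iterations.* By Lemma 4.2, each iteration either reduces $V$ by at least $1/32$ or multiplies it by at most $1-h/(2T)$. Initially $V=h^2\beta^2\le T/h$. Hence $\|p\|\le\beta$ throughout, and there are at most $C_k(T/h)\log\kappa$ iterations. The accuracy claim follows from (4.2).

*Calls per iteration.* Whenever step 3 is reached, $V-V^+<1/16$. Lemma 4.2 then gives

$$\|r(b)\|^2<\tfrac18,\qquad b\,s(b)>-\tfrac1{16},\qquad h\,s(b)<\tfrac18.\tag{4.4}$$

Suppose that step 3 is reached at two consecutive values $b<b'$ within one iteration. Then $b'<h$, so Proposition 3.4(ii) gives $(b'-b)\langle g(b)-g(b'),p\rangle\ge1$. Since $h^2\beta^2/T\le1/h\le1/4$,

$$(b'-b)\big(s(b')-s(b)\big)\ge1-h^2\beta^2/T\ge\tfrac12 .$$

Using (4.4) at $b'$, we obtain $-(b'-b)s(b)>3/8$. So $s(b)<0$, and (4.4) at $b$ gives $b|s(b)|<1/16$ and $|s(b)|\le\beta$. Therefore

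$$b'>\max\{7b,\ 3/(8\beta)\}.$$

Each iteration thus makes at most $C\log(2+h\beta)\le C_k\log\kappa$ calls. Every call has displacement at most $h\beta\le\sqrt T$. Proposition 3.4(iv) and Lemma 3.1 now give the evaluation count.

*The guard.* We show by induction that every state satisfies $\|\nabla f(u)-p\|\le3$. This holds initially, and it justifies the use of Lemma 3.1 in step 1. Since $r(0)=g(0)-p=u-u(0)$, monotonicity of $\nabla f$ gives

$$\|r(0)\|^2\le\langle\nabla f(u)-p,r(0)\rangle,$$

so $\|r(0)\|\le\|\nabla f(u)-p\|\le3$. After a call in step 3, (4.4) and Proposition 3.4(i) give

$$\|r(b')\|\le8^{-1/2}+2+h\beta/T\le3 .$$

The first claim of Lemma 4.2 completes the induction. The gradients at the states and at the points $u(b)$ therefore have norm at most $\beta+4$. Lemma 3.1 and Proposition 3.4(i) add at most $2k+8$. ∎

### 4.3. Convergence Bounds

We now return to the original units.

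**Theorem 4.4.** *Let $f$ satisfy Assumption 1.1 or 1.2, let $B\ge1$ and $\varepsilon\in(0,\frac12]$, and let $k\ge1$ be an integer. There is a deterministic $B$-guarded method, using the values of $\mu$, $L$ and $\alpha$ or $\eta$, that finds $x$ with $\|\nabla f(x)\|\le\varepsilon\|\nabla f(x_0)\|$ in at most*

$$C_k\,\mathcal N\,\kappa^{\frac1{2k}}\log^{k+5}\kappa+C\sqrt\kappa\log\frac1\varepsilon$$

*gradient evaluations, discarded ones included.*

*Proof.* *Case $B\ge2$.* We may assume $B\le\kappa$, since $\mathcal N\le2\sqrt\kappa$ already for $B=\kappa$. Set

$$\beta=\frac{2k+12}{B-1},\qquad c_0=\frac1{64(2k+12)^2},\qquad\tau=\frac{c_0}{\mu\nu},\qquad\delta=\frac{\|\nabla f(x_0)\|}\beta .$$

Replace $f$ by $x\mapsto f(\tau\delta x)/(\tau\delta^2)$, and rescale $x_0$ accordingly. The new function has initial gradient norm $\beta$ and modulus $m=c_0/\nu$. Its gradient is $\ell$-Lipschitz with $\ell=\kappa/\nu$. Condition (Q) holds in each of the possible cases.

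- If $\nu=\kappa$, the gradient is $c_0$-Lipschitz, and we take $H_u=0$.
- If $\nu\ge\alpha\kappa$ under Assumption 1.1, the nonlinear part has Lipschitz constant $\tau\alpha L\le c_0$.
- If $\nu\ge\sqrt{BK}$ under Assumption 1.2, the Hessian has Lipschitz constant $\eta\tau^2\delta\le c_0^2$. We take $H_u=\nabla^2f(u)$.

Moreover $T\ge1/c_0\ge\max\{48,64\beta^2\}$, so $h\ge4$. Clearly $T,\beta,1/\beta\le C_k\kappa$.

Since $\beta+2k+12=B\beta$, Proposition 4.3 shows that Algorithm 4.1 is $B$-guarded. Its cost is governed by

$$\sqrt\ell\,\frac Th=\sqrt{\frac\kappa\nu}\,\max\big\{(T\beta)^{2/3},\sqrt{3T}\big\}\le C_k\mathcal N .$$

Now run Nesterov's method on $f$ from the output. By (N), its gradient norms never exceed $\beta$, and it reaches the target in $C\sqrt\kappa\log(2\kappa/\varepsilon)$ evaluations. This proves the theorem for $B\ge2$, with $k+4$ in place of $k+5$.

*Case $1\le B<2$.* We create slack gradually. Let $G=\|\nabla f(x_0)\|$. One gradient step gives a point $u$ with $\|\nabla f(u)\|\le(1-\sigma)G$ for $\sigma=1/\kappa$.

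Given such a pair $(u,\sigma)$ with $\sigma<1/2$, apply the first case from $u$, with $B=2$ and $\varepsilon=1/2$, to

$$\hat f=f-(1-\sigma)\langle\nabla f(u),\cdot\rangle .$$

This function has the same $\mu,L,\alpha,\eta$, and its initial gradient is $\sigma\nabla f(u)$. Its value of $\mathcal N$ is therefore at most a constant times the original one. Its gradients are linear combinations of retained gradients of $f$, so the span condition is preserved. All retained points satisfy

$$\|\nabla f\|\le(1-\sigma+2\sigma)\|\nabla f(u)\|\le G .$$

The output satisfies $\|\nabla f\|\le(1-\sigma/2)(1-\sigma)G\le(1-5\sigma/4)G$. After $C\log\kappa$ such rounds, the gradient norm is at most $G/2$. From there, the $2$-guarded method of the first case keeps all retained gradient norms at most $G$. ∎

**Corollary 4.5.** *As $\kappa\to\infty$, the optimal worst-case number of evaluations that a $B$-guarded method needs to halve the gradient norm, over all dimensions, is $\kappa^{o(1)}\mathcal N$, uniformly in the other parameters. Explicitly, it is*

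$$\kappa^{\frac12+o(1)}\Big(1+\frac{\alpha\kappa}{B^4}\Big)^{1/6}\quad\text{under Assumption 1.1 with }\alpha\le1,$$

$$\kappa^{\frac12+o(1)}\Big(1+\frac K{B^7}\Big)^{1/12}\quad\text{under Assumption 1.2 with }BK\le\kappa^2 .$$

*For bounded $B$, it equals $\kappa^{1/2+o(1)}$ if and only if $\alpha\kappa\le\kappa^{o(1)}$, respectively $K\le\kappa^{o(1)}$.*

*Proof.* Combine Theorems 2.3 and 4.4, with $k$ arbitrarily large, and substitute (1.2). ∎

## Conclusion

We determined, up to a subpolynomial factor, the dimension-free complexity of guarded extrapolation of gradient steps under both measures of nonlinearity in [3]. A guard is compatible with polynomial acceleration from every starting point. With a fixed tolerance, however, it preserves the square root rate only when $K$ or $\alpha\kappa$ is subpolynomial in $\kappa$, whatever the weights and the memory.

Several questions remain. Our method needs the problem parameters, has large constants, and has not been tested numerically. We do not know whether least-squares Anderson weights can attain the same bound, or whether the factor $\kappa^{o(1)}$ is necessary. The lower bound also covers guards that force the residual to decrease at every step, but the upper bound does not, and their complexity may be larger.

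## Appendix A. Accuracy of the Proximal Points

We check that Propositions 3.4 and 4.3 hold when Lemma 3.1 is used with $\zeta=c_k\kappa^{-C'}$, for a large enough absolute constant $C'$.

The numbers $\ell,T,h,\beta,1/\beta,1/\tau_j,1/\omega$ and $V$ are at most $C_k\kappa$. So are the norms of all displacements and retained gradients. Secants are multiplied only by $b'/a\le2$, so short steps do not amplify errors. Hence $E$, $D$, $\rho$, $r$, $s$ and $V^+$ are Lipschitz functions of the points involved, with constants at most $C_k\kappa^C$. For $V^+$, this uses that a minimum of uniformly Lipschitz functions is Lipschitz. Call an error *negligible* if it is at most $C_k\kappa^C\zeta$.

*Algorithm 3.1.* Each call defines its line from its actual input. Every computed path point is within $\zeta$ of the exact proximal path of that line, so errors do not accumulate along the path. The proof has the following margins.

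- The test at $\frac34\omega$ is used only to accept when $E\le\omega/2$, and to conclude $E\le\omega$ after acceptance.
- The test at $\frac32\tau$ is used only to conclude $E\ge\tau$ after stopping, and $E\le2\tau$ otherwise.
- The recursive call needs $D<100\omega$, and Lemma 3.3 gives $47\omega$ for exact data.
- The proof needs $\rho\le2.5$ and an output deviation of at most $2$. The exact bounds are $2.2$ and $\sqrt2+0.1$.

The norm of the displacement grows by at most $4\zeta$ per level.

*Algorithm 4.1.* The update (4.3) uses the point actually computed, so (4.1) and (4.2) hold exactly. Each call in step 3 shifts the line by a negligible amount. The total shift over $C_k\log\kappa$ calls is still negligible, so the argument that limits the number of calls applies to the first $C_k\log\kappa$ of them and shows that there are no more. Its margins are $1/32$ against $1/16$ in step 2, and $3/4$ against $1/2$ in the increment of $s$.

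A full step is credited with the factor $1-h/(2T)$ in place of $1-h/T$, which leaves a margin of at least $hV_*/(2T)$. The bound on $\|\nabla f(u)-p\|$ acquires one negligible error per iteration, over at most $C_k\kappa\log\kappa$ iterations. It therefore stays below $4$, which is the value used in Lemma 3.1 and in the guard.

All these margins are at least $c_k\kappa^{-C}$. The stated choice of $\zeta$ thus suffices, and $\log(1/\zeta)\le C_k\log\kappa$, as used in the evaluation counts. ∎
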